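# Optimal Online Profit Maximization for Competitive Influence Spread in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Bai and Tang model the viral marketing of $k$ products by the objective $\sum_i p_i\sigma(S_i)$, where the seed sets are disjoint and all products share one influence function $\sigma$. We study this objective when users arrive in an order fixed by an adversary, each must be given a product or rejected at once, and there is no hard budget. Suppose that the profits take at most $L$ distinct values and the number of products is unrestricted. We prove that the optimal randomized competitive ratio under the Independent Cascade model is exactly
$$\alpha_L=\frac{L(e^{1/L}-1)}{1+L(e^{1/L}-1)}.$$
A polynomial-time algorithm attains it up to any $\varepsilon>0$, and no algorithm exceeds it, even with unlimited computation and full knowledge of the network. When activation costs are deducted from the profit, we determine the entire trade-off between the profit and cost coefficients. For $k$ arbitrary profits and no costs, the optimal ratio lies between $\frac12+\Omega(1/\log^2k)$ and $\frac12+O(\log\log k/\log k)$. The previous guarantee was $\frac12+\Theta(1/k)$.

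**Keywords:** Social Network · Profit Maximization · Online Algorithm · $k$-submodular

## 1 Introduction

A company that advertises on a social network usually has several products to sell, while an influential user can credibly promote only one of them. Ni, Bai and Tang [1] formalize this as the Profit Maximization Problem for Competitive Influence Spread (PMPCIS). The company chooses disjoint seed sets $S_1,\dots,S_k$, under a knapsack and a cardinality constraint, to maximize
$$f(S)=\sum_{i=1}^k p_i\,\sigma(S_i).$$
Here $p_i$ is the profit per adoption of product $i$, and $\sigma$ is the expected spread. They treat $f$ as a monotone $k$-submodular function and give a ratio of $0.158$.

Known tools settle the worst-case offline ratio. The function $f$ is monotone submodular on user-product pairs, and the constraints form one matroid and one knapsack. Hence $1-1/e-\varepsilon$ is attainable [3], and beating $1-1/e$ is NP-hard already for one product [2,4]. Neither approach uses the distinctive feature of the model: the products have the *same* influence function and differ only in profit.

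We ask what this feature is worth when users apply to the campaign one at a time and need an immediate answer. If all profits are equal, a uniformly random product achieves $1-1/e$ [10,11]. For unequal profits, the best general guarantee we know of is $k/(2k-1)$ [6,7], which tends to $1/2$ even if there are only two profit levels. We determine the answer for every number of levels. Throughout, let
$$\lambda_L=L(e^{1/L}-1),\qquad \alpha_L=\frac{\lambda_L}{1+\lambda_L}.$$
Then $1+\frac1{2L}\le\lambda_L\le1+\frac1L$. The first ratios are $\alpha_1=1-1/e$, $\alpha_2\approx0.565$ and $\alpha_3\approx0.543$, and $\alpha_L=\frac12+\frac1{8L}+O(L^{-2})$.

With irrevocable decisions, a hard budget rules out any constant ratio, even for one product and one seed. We therefore deduct activation costs from the profit instead. Our contributions are as follows.

- We give an $\alpha_L$-competitive algorithm for at most $L$ distinct profits and zero costs. Its guarantee is also never below $k/(2k-1)$.
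- We prove that $\alpha_L$ is optimal for every $L$, with no complexity assumption. The hard instances use many products, widely separated profits and one two-layer network.
- With costs, we show that expected net profit $\alpha f(O)-\beta c(O)$ can be guaranteed against every allocation $O$ if and only if $\alpha\le\alpha_L$ and $\beta\ge\alpha/(1-\alpha)$.
- For $k$ arbitrary profits and zero costs, we achieve $\frac12+\Omega(1/\log^2k)$ for every monotone submodular $\sigma$ given by a value oracle. No algorithm exceeds $\frac12+O(\log\log k/\log k)$.

## 2 Related Work

**Profit Maximization:** Kempe *et al.* [2] introduced the influence maximization framework and the live-edge representation that we use. Lakhotia and Kempe [13] study the offline coordination of several campaigns with limits on each user's exposure. Scalar multiples of one public valuation also appear in the offline auctions of Goel *et al.* [12]. For a single submodular function minus a cost, Nikolakaki *et al.* [14] obtain $\frac12f(O)-c(O)$ online by scaling the costs, and we use the same device.

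**Online Submodular Welfare:** Greedy is $1/2$-competitive for arbitrary monotone submodular valuations [5]. The item-by-item randomized rule of Dobzinski and Schapira [6] gives $k/(2k-1)$. The closest hardness result is due to Kapralov *et al.* [9]: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time online algorithm beats $1/2$ by a constant for coverage valuations. Their bidders have different valuations, whereas ours are multiples of one function. Budgets have been studied under free disposal [15] and random arrival order [16].

**$k$-Submodular Maximization:** Iwata *et al.* [7] obtain $k/(2k-1)$ for every monotone $k$-submodular function. Chen [8] recently showed that this is optimal with polynomially many value queries, even offline. Our improvements must therefore use more than $k$-submodularity.

**Techniques:** Our algorithm builds on water-filling [20] and on keeping a list of best values for each bidder, as in ad allocation with free disposal [17]. The hard instance borrows from [9] the idea that a random group of bidders loses interest after each round. Its recursive merging of independent instances is in the spirit of lower bounds for online coloring [18]. Section 6 uses the Poisson clock argument of Calinescu *et al.* [19].

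## 3 Diffusion Model and Problem Definition

### 3.1 The Diffusion Model

A social network is a directed graph $G=(V,E)$ on $n$ users, with a probability on each edge.

**Definition 1 (IC model).** *In the Independent Cascade (IC) model, the seeds are active initially. A newly active user has one independent chance to activate each inactive out-neighbor, and succeeds with the probability on that edge. The expected final number of active users from a seed set $A$ is $\sigma(A)$.*

As in [1], products compete for seeds, and their cascades do not block each other.

### 3.2 Problem Formulation

An *allocation* is a tuple $S=(S_1,\dots,S_k)$ of disjoint sets of users. Each user $a$ has a cost $c(a)\ge0$, and $c(S)$ is the total cost of the users in $S$.

**Problem 1 (Online PMPCIS).** *The network, the costs and the profits $p_1,\dots,p_k\ge0$ are given. An unknown sequence of distinct users arrives. Each arriving user must be irrevocably added to one seed set or rejected. The sequence is fixed independently of the algorithm's random choices.*

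An algorithm is *$(\alpha,\beta)$-competitive* if, for every sequence and every allocation $O$ of the users in it,
$$\mathbb E[f(S)-c(S)]\ge\alpha f(O)-\beta c(O).$$
When all costs are zero, we call it *$\alpha$-competitive* and write $\mathrm{OPT}=\max_O f(O)$.

**Theorem 1.** *Let $L\ge1$, $0<\alpha<1$ and $\beta\ge0$. Consider the instances of Online PMPCIS with at most $L$ distinct profits and any number of products. An $(\alpha,\beta)$-competitive algorithm for these instances exists if and only if*
$$\alpha\le\alpha_L\qquad\text{and}\qquad\beta\ge\frac{\alpha}{1-\alpha}.$$
*With zero costs, the optimal competitive ratio is $\alpha_L$.*

Section 4 proves sufficiency, and Section 5 proves necessity.

## 4 Solution for Online PMPCIS

### 4.1 Properties for Objective Function $f$

Keep each edge independently with its probability. Then $\sigma(A)$ is the expected number of users reachable from $A$ in the resulting live-edge graph [2]. Thus
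$$\sigma(A)=\sum_{u}w_u\,\mathbf 1[A\cap X_u\ne\varnothing].\tag{1}$$
Here a *target* $u$ is a pair of a live-edge graph and a user, $w_u$ is the probability of that graph, and $X_u$ is the set of users who reach that user in it. This section uses only (1), so it applies to every weighted coverage function.

Divide the products into at most $L$ *classes*, where class $j$ has $N_j\ge1$ products of profit $\rho_j$. Define
$$\lambda^*=\inf\Big\{\sum_j\big[(1-x_j/N_j)^{-N_j}-1\big]\;:\;x\ge0,\ \sum_jx_j=1\Big\},$$
where a term may be $+\infty$.

**Lemma 1.** *We have $\lambda^*\ge\lambda_L$, and $\lambda^*\ge k/(k-1)$ if $k\ge2$.*

*Proof.* The $j$th term is at least $e^{x_j}-1$, so convexity gives the first bound. By Bernoulli's inequality, it is also at least $N_j[(1-x_j/N_j)^{-1}-1]$. The sum of these bounds consists of $k$ terms $(1-t)^{-1}-1$ whose arguments add up to one. By convexity, it is at least $k/(k-1)$. ∎

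### 4.2 Proposed Algorithm

For every target and every class $j$, the algorithm maintains $N_j$ numbers called *slots*. They describe a fictitious process in which each target directs an arriving user to its own largest slot. The real assignment is uniform within a class. Lemma 2 will show that the real process earns at least as much as the fictitious one.

**Algorithm 1. Slot Water-Filling Algorithm**

**Input:** The representation (1), the classes, the costs, and a finite $\lambda\in(0,\lambda^*]$.
**Output:** An allocation $S$.

1. Set $z_{u,j,b}\leftarrow1$ for every target $u$, class $j$ and $b\in[N_j]$.
2. When user $a$ arrives, do the following.
   - (a) For each class, compute $y_j=\rho_j\sum_{u:\,a\in X_u}w_u\max_b z_{u,j,b}$.
   - (b) Let $x_j(\theta)=N_j\big(1-(\theta/y_j)^{1/N_j}\big)$ if $y_j>\theta$, and $x_j(\theta)=0$ otherwise. Let $\theta_a$ be the least $\theta\ge(1+\lambda)c(a)$ with $\sum_jx_j(\theta)\le1$. Put $x_{a,j}=x_j(\theta_a)$.
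   - (c) Give $a$ at most one product, choosing each product of class $j$ with probability $x_{a,j}/N_j$.
   - (d) For each class $j$ and each target $u$ with $a\in X_u$, multiply one largest slot of $(u,j)$ by $r_{a,j}=(1-x_{a,j}/N_j)^{N_j}$.

The slots and probabilities do not depend on the random choices in step (c). Also,
$$y_jr_{a,j}=\min\{y_j,\theta_a\}.\tag{2}$$

### 4.3 Approximation Performance Analysis

Define the potential
$$\Phi=\sum_{j}\sum_u\rho_jw_u\sum_{b=1}^{N_j}(1-z_{u,j,b}).$$
It is initially zero. Below, $\Phi$ and $z$ denote final values, and $\Delta_a$ is the increase of the potential caused by user $a$.

**Lemma 2.** $\mathbb E f(S)\ge\Phi$.

*Proof.* Fix $u$ and $j$. Each arrival in $X_u$ multiplies exactly one slot, so $\prod_bz_{u,j,b}=\prod_{a}r_{a,j}$, where $a$ ranges over the arrivals in $X_u$. The seed set of a given product of class $j$ misses $X_u$ with probability
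$$\prod_{a}\Big(1-\frac{x_{a,j}}{N_j}\Big)=\Big(\prod_bz_{u,j,b}\Big)^{1/N_j}\le\frac1{N_j}\sum_bz_{u,j,b},$$
by the inequality of arithmetic and geometric means. Hence the expected number of products of class $j$ that reach $u$ is at least $\sum_b(1-z_{u,j,b})$. Multiply by $\rho_jw_u$ and sum. ∎

**Lemma 3.** *Every allocation $O$ of the arrivals satisfies $f(O)\le\Phi+\sum_{a\in O}\theta_a$, where the sum is over the users assigned by $O$.*

*Proof.* Fix $u$ and $j$. For an arrival $a\in X_u$, let $v_{a,u,j}$ be the value it writes into a slot. Form a list of these values together with the $N_j$ initial ones.

An entry is overwritten only when it is a largest slot, and slots never increase. Every overwritten entry is therefore at least every final slot. So the final slots are the $N_j$ smallest entries of the list.

Suppose that exactly $d$ products of class $j$ have seed sets in $O$ that meet $X_u$. Choose one user of $X_u$ from each of these sets. The sets are disjoint, so this gives a set $A$ of $d$ distinct users. Their entries and $N_j-d$ initial ones are $N_j$ entries of the list. Consequently $\sum_bz_{u,j,b}\le\sum_{a\in A}v_{a,u,j}+N_j-d$, that is,
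$$d\le\sum_b(1-z_{u,j,b})+\sum_{a\in A}v_{a,u,j}.$$
Multiply by $\rho_jw_u$ and sum over $u$ and $j$. A user $a$ whom $O$ assigns to class $j$ contributes at most
$$\rho_j\sum_{u:\,a\in X_u}w_uv_{a,u,j}=y_jr_{a,j}\le\theta_a,$$
by (2). ∎

**Lemma 4.** *With $\bar c(a)=(1+\lambda)c(a)$, every arrival satisfies*
$$\Delta_a\ge\lambda\big(\theta_a-\bar c(a)\big)+\bar c(a)\sum_jx_{a,j}.$$

*Proof.* By (2), $\Delta_a=\sum_jy_j(1-r_{a,j})=\sum_j(y_j-\theta_a)^+$. If $\theta_a=0$, then $c(a)=0$ and the claim is immediate. Otherwise,
$$\Delta_a=\theta_a\sum_j\big(r_{a,j}^{-1}-1\big)\ge\theta_a\sum_jx_{a,j}.$$
This proves the claim when $\theta_a=\bar c(a)$. When $\theta_a>\bar c(a)$, continuity gives $\sum_jx_{a,j}=1$. Then
$$\Delta_a\ge\max\{\lambda,1\}\,\theta_a\ge\lambda(\theta_a-\bar c(a))+\bar c(a).\qquad∎$$

**Theorem 2.** *Algorithm 1 is $\big(\frac\lambda{1+\lambda},\lambda\big)$-competitive. For fixed $\lambda$, a sampled version uses $\mathrm{poly}(n,k,1/\varepsilon)$ real operations and loses at most $\varepsilon\max_ip_i$ additively.*

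*Proof.* We have $\theta_a\ge\bar c(a)$ for every arrival, and $\mathbb Ec(S)=\sum_ac(a)\sum_jx_{a,j}$. Lemmas 3 and 4 give
$$
\begin{aligned}
f(O)&\le\Phi+(1+\lambda)c(O)+\sum_a\big(\theta_a-\bar c(a)\big)\\
&\le\Phi+(1+\lambda)c(O)+\frac{\Phi-(1+\lambda)\mathbb Ec(S)}{\lambda}.
\end{aligned}
$$
Rearranging yields $\Phi-\mathbb Ec(S)\ge\frac\lambda{1+\lambda}f(O)-\lambda c(O)$. Lemma 2 completes the first claim.

For the second claim, replace $\sigma$ by its average $\hat\sigma$ over $s$ independent live-edge graphs. This function has the form (1) with $ns$ targets. Hoeffding's lemma and the maximal inequality for $2^{n+1}$ sub-Gaussian variables give
$$\mathbb E\max_A|\hat\sigma(A)-\sigma(A)|\le n\sqrt{(n+1)/s}.$$
Thus $s=O(k^2n^3/\varepsilon^2)$ makes the loss at most $\frac\varepsilon2\max_ip_i$.

Find each level by bisection, overshooting by at most $\delta$. Lemmas 2 and 3 still hold, and Lemma 4 fails by at most $(k+\lambda)\delta$. Taking $\delta=\varepsilon\max_ip_i/(2n(k+\lambda))$ finishes the proof. ∎

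Choosing $\lambda=\alpha/(1-\alpha)\le\lambda_L$ proves sufficiency in Theorem 1. With zero costs and at least one arrival, $\mathrm{OPT}\ge\max_ip_i$, so the sampled version achieves $\alpha_L-\varepsilon$. By Lemma 1, the choice $\lambda=k/(k-1)$ is also allowed, and it gives $k/(2k-1)$.

## 5 Optimality of the Proposed Algorithm

The construction has two parts. Separated profits and class sizes make one influence function behave like a different function for each class. A random tree then prevents the algorithm from using what it has seen.

### 5.1 The Hard Instance

Fix integers $H\ge L\ge1$, $q\ge2$ and $m\ge1$, and numbers $\gamma_1,\dots,\gamma_m\ge0$.

**Products.** Class $j\in[L]$ has $N_j=q^{2j}$ products of profit $q^{-j}$, numbered by $\mathbb Z_{N_j}$. Put $N=N_L$, $T=qmN^2$ and $D=mT+1$.

**Tree.** Take a complete $M$-ary tree with leaves at level $0$ and root at level $D$. We choose $M$ after all the preceding parameters. Levels $(s-1)T+1,\dots,sT$ form *round* $s$.

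Each edge receives an independent uniform label in $\Omega=\mathbb Z_N\times[H]$. Along a path from a leaf to the root, write $\omega_t=(g_t,h_t)$ for the label between levels $t-1$ and $t$. Call $h_{sT+1}$ the *winner* of round $s$ on that path.

**Applicants.** Every node at a level $t\in[mT]$ has $N$ applicants, numbered by $\mathbb Z_N$. If $t$ is in round $s$, each costs $\gamma_sM^{t-D}/(NT)$. The applicants of round $s$ thus have total cost $\gamma_s$. Applicants arrive in increasing order of level.

**Audience.** There is one audience member for each leaf, each *type* $j\in[L]$ and each *schedule* $\tau$. A schedule assigns a level $\tau(s,b)$ of round $s$ to every pair $(s,b)\in[m]\times\{0,\dots,N_j-1\}$. The members of type $j$ have equal weights, with total $q^{-j}$.

A member of type $j$ is *alive* in round $s$ if $j$ has won no earlier round on its path. In that case, for each $b$, it follows applicant number
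$$b+g_1+\dots+g_t\pmod N,\qquad t=\tau(s,b),\tag{3}$$
of its ancestor at level $t$. The spread of a set of applicants is the total weight of their followers.

**Network.** All outcomes of the labels can be realized in one fixed IC network. For every applicant position and every subset of the audience, create a user with edges of probability one to that subset. The labels only select which of these users arrive.

To remove the weights, replace a member of weight $w$ by $\Lambda w$ users and multiply the costs by $\Lambda$, for a suitable integer $\Lambda$. We measure profit and cost in units of $\Lambda$. The seeds' own adoptions then contribute an amount that tends to zero as $\Lambda\to\infty$.

**Lemma 5.** *There is an allocation $O$, depending on the labels, with*
$$\mathbb Ef(O)\ge L\big(1-(1-1/H)^m\big),\qquad\mathbb Ec(O)=\frac LH\sum_{s=1}^m\gamma_s.$$

*Proof.* Consider applicant $i$ of a node at level $t$ in round $s$. The labels above this node determine the winner $j$ of round $s$. Reject the applicant if $j>L$. Otherwise give it product
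$$i+g_{t+1}+\dots+g_D\pmod{N_j}$$
of class $j$. This is well defined because $N_j$ divides $N$. Each applicant is used with probability $L/H$, which gives the cost.

Now take a member of type $j$ and the first round won by $j$ on its path, if there is one. By (3), the applicants it follows in that round receive the products $b+g_1+\dots+g_D$ for $0\le b<N_j$. These are all the products of class $j$. Such a round exists with probability $1-(1-1/H)^m$. Since $q^{-j}\cdot N_j\cdot q^{-j}=1$, each type contributes at least this probability to the expected profit. ∎

### 5.2 Performance of an Arbitrary Online Algorithm

Fix the random choices of an online algorithm. The *action* at a node is the list of its $N$ decisions, an element of $\mathcal A=\{0,\dots,k\}^N$. Give the root a fixed dummy action. By construction, the arrivals and actions at levels up to $t$ depend only on labels of index at most $t$.

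For a node $v$ at level $t$, let $P_v$ be the distribution of the labels and actions $(\omega_1,A_1,\dots,\omega_t,A_t)$ on the path to $v$ from a uniformly random leaf below it. Let $Q_v$ be obtained from $P_v$ by keeping the actions and replacing the labels with fresh independent uniform ones. Both distributions are functions of the random labeling of the tree.

**Lemma 6.** *Let $Z=(|\Omega||\mathcal A|)^D$. Every node $v$ at level $t$ satisfies $\mathbb E\|P_v-Q_v\|_1\le t\sqrt{Z/M}$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $v'$ range over the children of $v$. Write $\omega(v')$ for the label above $v'$, $A(v)$ for the action at $v$, and $U$ for the uniform distribution on $\Omega$. Then
$$P_v=\Big(\frac1M\sum_{v'}P_{v'}\otimes\delta_{\omega(v')}\Big)\otimes\delta_{A(v)},\qquad Q_v=\Big(\frac1M\sum_{v'}Q_{v'}\otimes U\Big)\otimes\delta_{A(v)}.$$
Hence
$$\|P_v-Q_v\|_1\le\frac1M\sum_{v'}\|P_{v'}-Q_{v'}\|_1+\Big\|\frac1M\sum_{v'}P_{v'}\otimes(\delta_{\omega(v')}-U)\Big\|_1.$$
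Condition on all labels of index less than $t$. This fixes every $P_{v'}$. The last expression is then the norm of an average of $M$ independent mean-zero vectors. They have dimension at most $Z$ and expected squared Euclidean norm at most one. By Cauchy–Schwarz, its expectation is at most $\sqrt{Z/M}$. ∎

Let $R$ be geometric on $\{1,2,\dots\}$ with success probability $1/H$. Define
$$W=\max_x\Big\{\sum_{j=1}^L\mathbb E\Big[1-\exp\Big(-\sum_{s\le R}x_{s,j}\Big)\Big]-\sum_{s=1}^m\gamma_s\sum_{j=1}^Lx_{s,j}\Big\},\tag{4}$$
where $x\ge0$, $\sum_jx_{s,j}\le1$ for every $s$, and $x_{s,j}=0$ for $s>m$.

**Lemma 7.** *For sufficiently large $M$ and $\Lambda$, every online algorithm satisfies $\mathbb E[f(S)-c(S)]\le W+6LH/q$.*

*Proof.* Ignore the seeds' own adoptions. The net profit is then the average, over the leaves, of a function of the labels and actions on the leaf's path. This function is bounded and does not depend on $M$. By Lemma 6, replacing $P_{\rm root}$ by $Q_{\rm root}$ changes its expectation by $o(1)$ as $M\to\infty$, uniformly over algorithms. Choose $M$ and then $\Lambda$ so that these two errors total at most $LH/q$.

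It remains to bound the value of a *fixed* action sequence on one path with independent uniform labels. Let $\xi_{s,i}$ be the fraction of the $NT$ applicants of round $s$ on this path who receive product $i$. Let $x_{s,j}$ be the sum of $\xi_{s,i}$ over class $j$. The cost is the second term of (4).

Take a member of type $j$ with a uniform schedule. It is alive for $R'$ rounds, where $R'$ is distributed as $\min\{R,m\}$ and is independent of the schedule and of the $g_t$. In particular, $\mathbb ER'\le H$. We bound its profit, multiplied by the total weight $q^{-j}$, in three parts.

*Classes before $j$.* Even if it adopts all their products, the contribution is $q^{-j}\sum_{1\le i<j}q^i\le2/q$.

*Classes after $j$.* It follows $N_jR'$ applicants, and each such product has profit at most $q^{-j-1}$. The expected contribution is at most $H/q$.

*Class $j$.* The contribution is the average, over the products of this class, of the probability of adoption. The partial sums $g_1+\dots+g_t$ are independent and uniform. We can therefore couple the choices (3) with independent uniform choices among the applicants of each round. The coupling fails only if the schedule repeats a level, which has probability at most $mN^2/T=1/q$.

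With independent choices, product $i$ is missed with probability $\prod_{s\le R'}(1-\xi_{s,i})^{N_j}$, given $R'$. For $\xi\in[0,1]$, we have
$$e^{-N_j\xi}\ge(1-\xi)^{N_j}\ge e^{-N_j\xi}(1-N_j\xi^2)\ge e^{-N_j\xi}-1/N_j.$$
The middle step uses $(1-\xi)e^\xi\ge1-\xi^2$. So the miss probability is at least $\exp(-N_j\sum_{s\le R'}\xi_{s,i})-R'/N_j$. By Jensen's inequality over the $N_j$ products, class $j$ contributes at most
$$\mathbb E\Big[1-\exp\Big(-\sum_{s\le R}x_{s,j}\Big)\Big]+\frac H{q^2}+\frac1q.$$

The error terms total at most $5H/q$ for each type. Summing over the types and averaging over the algorithm's random choices proves the lemma. ∎

*Proof of necessity in Theorem 1.* First take $H=L$ and zero costs. For each value of $R$, Jensen's inequality and $\sum_jx_{s,j}\le1$ give
$$\frac1L\sum_j\exp\Big(-\sum_{s\le R}x_{s,j}\Big)\ge e^{-R/L}.$$
Moreover,
$$\mathbb Ee^{-R/L}=\frac{1/L}{e^{1/L}-1+1/L}=\frac1{1+\lambda_L}.$$
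Thus $W\le L\alpha_L$. By Lemmas 5 and 7, with $m\to\infty$, every $\alpha$-competitive algorithm for this profit vector satisfies
$$\alpha\le\alpha_L+6L/q.\tag{5}$$
Letting $q\to\infty$ gives $\alpha\le\alpha_L$.

For the cost coefficient, use the construction with a single class and large $H$. Put
$$\mu=\frac\alpha{1-\alpha},\qquad Y=\frac{\mu R}H,\qquad\gamma_s=\mathbb E\big[e^{-Y}\mathbf 1[R\ge s]\big].$$
Concavity gives $1-e^{-X}\le1-(1+Y)e^{-Y}+e^{-Y}X$. For $X=\sum_{s\le R}x_{s,1}$, the expectation of the last term equals the cost term in (4). Hence
$$W\le1-\mathbb E[(1+Y)e^{-Y}],\qquad\mathbb Ec(O)\le\mathbb E[(R/H)e^{-Y}].$$
As $H\to\infty$, the variable $R/H$ converges in distribution to an exponential variable of mean one. The two bounds converge to $\mu^2/(1+\mu)^2=\alpha^2$ and $1/(1+\mu)^2=(1-\alpha)^2$.

Let $m,q\to\infty$ and then $H\to\infty$. Lemmas 5 and 7 show that an $(\alpha,\beta)$-competitive algorithm satisfies $\alpha-\beta(1-\alpha)^2\le\alpha^2$. This is $\beta\ge\alpha/(1-\alpha)$. ∎

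## 6 Solution for Arbitrary Profits

In this section all costs are zero. The algorithm works for any monotone submodular $\sigma$ with $\sigma(\varnothing)=0$, and queries only sets of users who have arrived. Write $\sigma(a\mid A)=\sigma(A\cup\{a\})-\sigma(A)$.

### 6.1 A Value-Oracle Algorithm for $L$ Classes

Again, user $a$ receives each product of class $j$ with probability $x_{a,j}/N_j$, independently of the other users. Now define
$$y_{a,j}=\rho_j\,\mathbb E\,\sigma(a\mid A),$$
where $A$ contains each earlier user $a'$ independently with probability $x_{a',j}/N_j$. The expected profit is $F=\sum_{a,j}x_{a,j}y_{a,j}$.

**Lemma 8.** *For any such probabilities,*
$$\mathrm{OPT}\le F+\sum_a\max_j\,y_{a,j}\Big(\frac1{\lambda_L}+\Big(\frac1L-x_{a,j}\Big)^+\Big).$$

*Proof.* Fix a class $j$. Let $C$ be the union of its $N_j$ optimal seed sets, and let $o$ be their average spread. Let $F_j$ be the algorithm's expected profit from this class.

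For each $a\in C$, raise $x_{a,j}$ to $1/L$ if it is smaller. Let $v$ be the expected spread of one product of the class after this change. Raising the coordinates one at a time and using submodularity gives
$$\rho_jN_jv\le F_j+\sum_{a\in C}(1/L-x_{a,j})^+y_{a,j}.\tag{6}$$

The modified random seed set can be written as a union $A'\cup A''$ of independent random sets. Here $A''$ contains each $a\in C$ independently with probability $1/(LN_j)$. Put $v'=\mathbb E\sigma(A')$. Adding the users of $A''$ to $A'$ in arrival order, submodularity gives
$$\rho_jN_j(v-v')\le\frac1L\sum_{a\in C}y_{a,j}.\tag{7}$$

Following [19], start from $A'$ and add each $a\in C$ at an independent exponential time of rate $1/N_j$. Let $\psi(t)$ be the expected spread at time $t$. For every set $A$, monotonicity and submodularity give $\frac1{N_j}\sum_{a\in C}\sigma(a\mid A)\ge o-\sigma(A)$. Hence $\psi'\ge o-\psi$.

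By time $1/L$, each user has been added with probability at most $1/(LN_j)$, so $\psi(1/L)\le v$. Therefore $o-v\le e^{-1/L}(o-v')$, or equivalently
$$o-v\le\frac{v-v'}{e^{1/L}-1}.$$
Combine this with (6) and (7), and sum over the classes. ∎

**Algorithm 2. Smoothed Greedy Algorithm**

1. When $a$ arrives, put $Y_a=\max_jy_{a,j}$ and $d_j=1-y_{a,j}/Y_a$. If $Y_a=0$, put $d_j=0$.
2. Set $x_{a,j}=(1/L-d_j/\lambda_L)^+$ for every class.
3. Add the remaining probability to a class with $d_j=0$.
4. Draw a class from $x_a$, and give $a$ a uniformly random product of that class.

**Lemma 9.** *With sampled marginals, Algorithm 2 runs in polynomial time and is $\big(\frac12+\frac1{40L}\big)$-competitive.*

*Proof.* Assume first that the marginals are exact. Since $(1/L-x_{a,j})^+\le d_j/\lambda_L$, the term for $a$ in Lemma 8 is at most
$$\max_jY_a(1-d_j)(1+d_j)/\lambda_L\le Y_a/\lambda_L.$$
Also $x_{a,j}d_j\le\lambda_L/(4L^2)$, and $d_j=0$ for at least one class. As $(L-1)\lambda_L\le L$, we get
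$$\sum_jx_{a,j}y_{a,j}\ge\Big(1-\frac1{4L}\Big)Y_a\ge\Big(1+\frac1{8L}\Big)\frac{Y_a}{\lambda_L}.$$
Lemma 8 now gives $F\ge\frac{8L+1}{16L+1}\mathrm{OPT}\ge\big(\frac12+\frac1{34L}\big)\mathrm{OPT}$.

For the $t$th arrival, estimate each marginal from $\kappa L^4t^4$ samples that are independent of the actual assignments. Each sample lies in $[0,\mathrm{OPT}]$. The largest error $\eta_t$ thus satisfies $\mathbb E\eta_t\le\mathrm{OPT}/(\sqrt\kappa Lt^2)$. Conditional on the samples, the preceding argument loses at most $3\sum_t\eta_t$. A sufficiently large constant $\kappa$ gives the claim. ∎

### 6.2 Reducing the Number of Profits

Rounding profits to powers of $1+\varepsilon$ loses order $\varepsilon$, which exceeds the gain in Lemma 9. Because the influence function is common to all products, averaging them loses only $\varepsilon^2$.

**Lemma 10.** *Let $0<\varepsilon<1$. The products can be divided into at most $2+\ln(k^2/\varepsilon^2)/\ln(1+\varepsilon)$ groups, depending only on the profits, with the following property. Replacing every profit by its group average leaves an optimum of at least $(1-\varepsilon^2)\mathrm{OPT}$.*

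*Proof.* Sort $p_1\ge\dots\ge p_k$, with $p_1>0$. Put all products with $p_i<\varepsilon^2p_1/k$ into one last group. Group the others by the pair
$$\big(\lfloor\log_{1+\varepsilon}i\rfloor,\ \lfloor\log_{1+\varepsilon}(p_1/p_i)\rfloor\big).$$
Both coordinates are nondecreasing in $i$. So the groups are intervals, and their number is as stated.

Let $P(t)$ and $\bar P(t)$ be the sums of the first $t$ original and averaged profits. They agree at the end of every group. If $t$ lies in a group $[s,s']$ defined by a pair, then
$$P(t)-\bar P(t)\le(s'-s)(p_s-p_{s'})\le\varepsilon^2sp_s\le\varepsilon^2P(t).$$
In the group of small profits, the difference is at most $\varepsilon^2p_1\le\varepsilon^2P(t)$.

By permuting its seed sets, we may assume that an optimal allocation has $\sigma(O_1)\ge\dots\ge\sigma(O_k)$. With $O_{k+1}=\varnothing$, its profit is
$$\sum_{t=1}^kP(t)\big(\sigma(O_t)-\sigma(O_{t+1})\big).$$
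All the differences are nonnegative, so replacing $P$ by $\bar P$ loses at most an $\varepsilon^2$ fraction. ∎

**Theorem 3.** *For $k$ products with arbitrary profits and zero costs, the following hold as $k\to\infty$.*

1. *For every monotone submodular $\sigma$ with $\sigma(\varnothing)=0$, a polynomial-time value-oracle algorithm is $\big(\frac12+\Omega(1/\log^2k)\big)$-competitive.*
2. *For some profit vector, no online algorithm is better than $\big(\frac12+O(\log\log k/\log k)\big)$-competitive, even under the IC model.*

*Proof.* Apply Lemma 10 with $\varepsilon=1/(560\ln k)$. For large $k$, it gives $L\le7\ln k/\varepsilon$ groups. Run Algorithm 2 with these groups as classes and with the averaged profits. Products in one group have the same expected spread, so the expected profit is the same under the original profits. The competitive ratio is at least
$$(1-\varepsilon^2)\Big(\frac12+\frac1{40L}\Big)\ge\frac12+\frac{\varepsilon}{280\ln k}-\varepsilon^2=\frac12+\varepsilon^2.$$

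For the second claim, let $L$ be the largest integer with $2L^{4L}\le k$, so that $L=\Theta(\log k/\log\log k)$. Use (5) with $q=L^2$. That construction has at most $2L^{4L}$ products, and we add products of profit zero to reach $k$. The resulting bound is $\alpha_L+6/L=\frac12+O(1/L)$. ∎

## 7 Conclusion

We determined the optimal online guarantee for the multi-product objective of Ni, Bai and Tang, without hard budgets, in terms of the number $L$ of distinct profits. The ratio is exactly $\alpha_L$, and the optimal cost coefficient at profit coefficient $\alpha\le\alpha_L$ is $\alpha/(1-\alpha)$. For $k$ arbitrary profits the ratio still tends to $1/2$, but only at a polylogarithmic rate.

Two questions remain open. One is to close the gap between $1/\log^2k$ and $\log\log k/\log k$. The other is whether $\alpha_L$ itself is attainable for submodular functions that are not coverage functions.
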